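\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\mathcal{N}}

\title{\textbf{A short proof of the optimality of quadratic inference functions in the marginal promotion time cure model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Peng, Bandyopadhyay and Niu (2025) showed that the quadratic inference function estimator in a marginal promotion time cure model is consistent, asymptotically normal, and optimal in a class that contains the generalized estimating equations estimator. We give a shorter proof. One exact identity yields the existence, consistency and limit law of all these estimators, and one matrix identity compares them. No preliminary consistency theorem is needed, and no weight or nuisance estimator is differentiated. The argument covers a known baseline distribution and, under the orthogonality condition of the original proof, an estimated one. An example shows that this condition cannot simply be omitted.
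\end{abstract}

\section{Introduction}

Failure times often come in clusters, such as the teeth of one patient, and some units never fail. The marginal promotion time cure (PTC) model allows for both features without specifying the dependence within a cluster. Xiao et al.\ (2025) fitted it by the generalized estimating equations (GEE) of Liang and Zeger (1986) and by the quadratic inference functions (QIF) of Qu et al.\ (2000). Related methods for correlated failure times were developed by Xue et al.\ (2010) and Niu and Peng (2015). The main result of Xiao et al.\ (2025), their Theorem 2, gives the limit law and the optimality of the QIF estimator.

Two routes to such results are established. The first is the generalized method of moments. Hansen (1982) and Newey and McFadden (1994) prove consistency from global identification and a uniform law of large numbers, and then linearize. Pilla and Loader (2005) carried this out for the minimizer of a QIF over a compact set. Hansen and Lee (2021) treated the iterated estimator by a contraction argument, allowing for misspecification. The second route is the general theory of estimating equations. Yuan and Jennrich (1998) and Jacod and S{\o}rensen (2018) obtain a consistent root from the derivative of the whole estimating function. For the QIF, this derivative involves second derivatives of the score and the derivative of an inverse covariance matrix. Xiao et al.\ (2025) expand the whole estimating function in the regression and nuisance parameters, and then prove their two efficiency statements separately.

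In this paper, we avoid both the preliminary consistency theorem and the derivative of the weight. Every equation under study has the form $A_K(\beta)G_K(\beta)=0$ with the same score $G_K$. We expand only $G_K$, exactly, and obtain the equivalent equation
\[
\beta=\beta^*-L_K(\beta)\,G_K(\beta^*),
\]
where $L_K$ is nearly constant near the true value $\beta^*$ and $G_K(\beta^*)=O_p(K^{-1/2})$. Existence, consistency and normality can all be read from this line.

The tools are classical, and the simplification lies in their arrangement. Viewing the estimators as weighted combinations of one score is due to Hansen (1982). The use of Brouwer's theorem goes back to Aitchison and Silvey (1958), and the variance comparison is the Gauss--Markov argument of Aitken (1935).

Section 2 describes the model and states the results. Section 3 gives the example, and Section 4 concludes. Appendix A is the complete proof of the main theorem. Appendices B and C concern the estimated baseline.

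\section{Marginal PTC model and estimation methods}

\subsection{Marginal PTC model}

We observe $K$ independent and identically distributed clusters. Member $j$ of cluster $i$, $1\le j\le n_i$, has a failure time $\tilde T_{ij}\le\infty$, a finite censoring time $C_{ij}$, and covariates $X_{ij}\in\mathbb R^p$ that include an intercept. The data are $X_{ij}$, $T_{ij}=\min(\tilde T_{ij},C_{ij})$ and $\delta_{ij}=I(\tilde T_{ij}\le C_{ij})$. Let $X_i$ be the matrix with rows $X_{ij}^T$, and put $\mu_{ij}(\beta)=\exp(\beta^TX_{ij})$. Given $X_i$, the times $\tilde T_{ij}$ and $C_{ij}$ are independent, and
\begin{equation}\label{model}
P(\tilde T_{ij}>t\mid X_i)=\exp\{-\mu_{ij}(\beta^*)F(t)\},
\end{equation}
where $F$ is a continuous distribution function with $F(0)=0$. Conditioning on all of $X_i$ is the usual requirement for nondiagonal working correlations (Pepe and Anderson, 1994). As in the statement of the original theorem, $F$ is treated as known until Section 2.4.

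\subsection{The GEE method for estimating $\beta$}

Let $M_1,\dots,M_m$ be known basis matrices and $B_i=\operatorname{diag}(\mu_{i1},\dots,\mu_{in_i})$. Stack the matrices $X_i^TB_i^{1/2}M_sB_i^{-1/2}$, $s=1,\dots,m$, and let $a_{ij}(\beta)\in\mathbb R^{mp}$ be the $j$th column of the result. The extended score of Xiao et al.\ (2025) is
\begin{equation}\label{score}
G_K(\beta)=\frac1K\sum_{i=1}^Kg_i(\beta),\qquad
g_i(\beta)=\sum_{j=1}^{n_i}a_{ij}(\beta)\{\delta_{ij}-\mu_{ij}(\beta)F(T_{ij})\}.
\end{equation}
They assume that the inverse working correlation is $\sum_sz_sM_s$, with coefficients common to all clusters. Let $\hat z_s(\beta)$ be the fitted coefficients. The scale parameter cancels, so the GEE estimator $\hat\beta_G$ solves
\begin{equation}\label{gee}
\hat Z(\beta)G_K(\beta)=0,\qquad \hat Z=(\hat z_1I_p,\dots,\hat z_mI_p).
\end{equation}

\subsection{The QIF method for estimating $\beta$}

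Let a dot denote differentiation in $\beta$, and let $C_K=K^{-1}\sum_ig_ig_i^T$. The QIF estimator $\hat\beta_Q$ solves
\begin{equation}\label{qif}
U^Q(\beta)=\dot G_K^T(\beta)C_K^{-1}(\beta)G_K(\beta)=0.
\end{equation}
With $U_i^Q=\dot G_K^TC_K^{-1}g_i$, its sandwich covariance is
\begin{equation}\label{sand}
\hat\Sigma_Q(\beta)=(\dot G_K^TC_K^{-1}\dot G_K)^{-1}
\Big\{\frac1K\sum_{i=1}^KU_i^Q(U_i^Q)^T\Big\}(\dot G_K^TC_K^{-1}\dot G_K)^{-1}.
\end{equation}
The factor $1/K$ is missing from the original statement but appears in the original proof of part (c). Define
\[
D=\E\,\dot g_1(\beta^*),\qquad C_0=\E\,g_1(\beta^*)g_1(\beta^*)^T,\qquad \Sigma_Q=(D^TC_0^{-1}D)^{-1}.
\]
For a $p\times mp$ matrix $A$ with $AD$ nonsingular, put $L_A=(AD)^{-1}A$ and $\Sigma_A=L_AC_0L_A^T$.

The following is Theorem 2 of Xiao et al.\ (2025), with the existence of the estimators added. The regularity conditions are listed in Appendix A.

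\begin{theorem}\label{main}
Assume (C1) and (C2). There is a fixed ball centered at $\beta^*$ in which \eqref{qif} has a root with probability tending to one. For any measurable choice $\hat\beta_Q$ of such a root, the following hold as $K\to\infty$.
\begin{enumerate}[(a)]
\item $\hat\beta_Q\to\beta^*$ in probability.
\item $\sqrt K(\hat\beta_Q-\beta^*)\to N(0,\Sigma_Q)$ in distribution. Both $\hat\Sigma_Q(\beta^*)$ and $\hat\Sigma_Q(\hat\beta_Q)$ converge in probability to $\Sigma_Q$.
\item Under (C3), $\sqrt K(\hat\beta_G-\beta^*)\to N(0,\Sigma_G)$ in distribution, where $\Sigma_G=\Sigma_Z$, and $\Sigma_Q\le\Sigma_G$.
\item Let $E=(E_1,\dots,E_m)$ consist of arbitrary nonrandom $p\times p$ matrices with $ED$ nonsingular, and let $\hat\beta_E$ solve $EG_K(\beta)=0$. Then $\sqrt K(\hat\beta_E-\beta^*)\to N(0,\Sigma_E)$ in distribution, and $\Sigma_Q\le\Sigma_E$. Equality holds for $E=D^TC_0^{-1}$.
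\end{enumerate}
The roots $\hat\beta_G$ and $\hat\beta_E$ exist, and are chosen, in the same sense as $\hat\beta_Q$.
\end{theorem}

The proof is in Appendix A. As in the original expansion about $\beta^*$, the theorem concerns roots near $\beta^*$. Such a root can be selected from the data when $M_1=I$ and the top $p\times p$ block of $D$ is nonsingular. The independence equation then belongs to the class in (d). With probability tending to one it is the gradient of a strictly concave function, so its root is unique and hence consistent. The root of \eqref{qif} nearest to it is a valid choice of $\hat\beta_Q$.

\subsection{Estimation with an unknown baseline}

In practice $F$ is replaced by the estimator of Portier et al.\ (2017). For a cure threshold $\tau$ and $t\le\tau$, let
\[
\hat H(t)=\frac1K\sum_{i,j}\delta_{ij}I(T_{ij}\le t),\quad
\hat R_\beta(t)=\frac1K\sum_{i,j}\mu_{ij}(\beta)I(T_{ij}\ge t),\quad
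\hat F_\beta(t)=\int_0^t\frac{d\hat H}{\hat R_\beta-\hat\lambda_\beta}.
\]
Here $\hat\lambda_\beta$ is the unique number for which the jumps are positive and sum to one. It is continuous in $\beta$ by the implicit function theorem. A fixed point of the algorithm of Xiao et al.\ (2025) solves \eqref{qif} with $\hat F_\beta$ substituted for $F$ in $G_K$, $\dot G_K$ and $C_K$. Their proof removes the effect of this substitution by their condition (B2), that the derivative of $U^Q$ in $F$ tends to zero. Condition (C5) in Appendix B asks for this only in each fixed direction.

\begin{theorem}\label{plug}
Assume (C1), (C2) and (C4). Theorem~\ref{main} remains true with $\hat F_\beta$ substituted for $F$ in \eqref{qif} and \eqref{sand}, provided that (C5) holds for $A=D^TC_0^{-1}$. The substitution may also be made in the equations of (c) and (d) when (C5) holds for $A=Z$ and $A=E$, respectively.
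\end{theorem}

The proof is in Appendix B.

\section{An example with an unknown baseline}

Condition (C5) is a substantive restriction. Take clusters of two independent members, with $X_{ij}=(1,x_{ij})^T$ and $x_{ij}$ uniform on $(0,1)$. Let $C_{ij}=2$, $\tau=1$ and $F(t)=\min(t,1)^\gamma$. Use the exchangeable basis, in which $M_1=I$ and $M_2$ has ones off the diagonal and zeros on it. Let the true parameter $\theta=(\beta_0,\beta_1,\gamma)$ range over $\beta_0\in\mathbb R$, $\beta_1>0$, $\gamma>0$.

\begin{proposition}\label{ex}
In this family, (C1), (C2) and (C4) hold for every $\theta$. However, no estimator $\hat\beta$ computed from the data alone satisfies $\sqrt K(\hat\beta-\beta^*)\to N(0,\Sigma_Q)$ for every $\theta$.
\end{proposition}

The proof is in Appendix C.

\section{Conclusions and discussions}

All four parts of the QIF theorem follow from the identities \eqref{fix} and \eqref{gm} below. Because the weight is never differentiated, the GEE, the QIF and the class in (d) are handled by a single lemma, and the fitted correlation needs no rate of convergence. Brouwer's theorem serves only to show that a root exists, which the original statement takes for granted.

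When $F$ is estimated, the same identity gains one term, and the orthogonality condition makes that term negligible. Proposition~\ref{ex} shows that no proof can dispense with such a condition. Without it, \eqref{sand} should not be assumed to give the covariance of the complete procedure.

\section*{Appendix A. Proof of Theorem 1}

Write $|\cdot|$ for the Euclidean or operator norm, and $\Nb_r$ for the closed ball of radius $r$ about $\beta^*$. We say that a random function $Y_K(\beta)$ \emph{tends locally} to a constant $Y$ if the following holds. For each $\varepsilon>0$ there is a nonrandom $r>0$ such that, with probability tending to one, $Y_K$ is continuous and $|Y_K-Y|\le\varepsilon$ on $\Nb_r$. This property passes to products, and to inverses when the limit is nonsingular. It gives $Y_K(\hat\beta)\to Y$ in probability for every consistent $\hat\beta$.

The regularity conditions are as follows.
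\begin{enumerate}[(C1)]
\item $\E\sup_{\beta\in\Nb}\{|g_1(\beta)|^2+|\dot g_1(\beta)|\}<\infty$ for some ball $\Nb$ about $\beta^*$ in the parameter space.
\item $C_0$ is positive definite and $D$ has rank $p$.
\item $\hat Z(\beta)$ tends locally to a matrix $Z$ with $ZD$ nonsingular.
\end{enumerate}
Condition (C1) holds, for example, if the covariates and cluster sizes are bounded. It is used here only for Lemma~\ref{lln}, whose conclusions could be assumed instead; they play the role of (B3)--(B6) in the original. Condition (C2) says that the inverses in the theorem exist. Condition (C3) replaces the original rate and derivative conditions (A6)--(A9) on the fitted correlation. The first lemma is routine (compare Newey and McFadden, 1994, Lemma 4.3).

\begin{lemma}\label{lln}
$\sqrt KG_K(\beta^*)\to N(0,C_0)$ in distribution, and $\dot G_K$ and $C_K$ tend locally to $D$ and $C_0$.
\end{lemma}

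\begin{proof}
Condition on $X_i$ and $C_{ij}=c$, and write $\mu=\mu_{ij}(\beta^*)$. By Fubini's theorem and \eqref{model},
\begin{equation}\label{mean}
\E\{\mu F(T_{ij})\}=\int_0^c\mu e^{-\mu F}\,dF=1-e^{-\mu F(c)}=\E\,\delta_{ij}.
\end{equation}
Thus $\E g_1(\beta^*)=0$, and the central limit theorem applies. Next let $f_i$ be $\dot g_i$ or $g_ig_i^T$. On $\Nb_r$,
\[
\Big|\frac1K\sum_if_i(\beta)-\frac1K\sum_if_i(\beta^*)\Big|\le\frac1K\sum_i\sup_{\Nb_r}|f_i-f_i(\beta^*)|.
\]
By the law of large numbers, $K^{-1}\sum_if_i(\beta^*)$ and the right side converge to their means. The mean of the right side tends to zero with $r$, by dominated convergence.
\end{proof}

\begin{lemma}\label{key}
Let the $p\times mp$ weight $A_K(\beta)$ tend locally to $A$, with $AD$ nonsingular. For some $r>0$, the equation $A_K(\beta)G_K(\beta)=0$ has a root in $\Nb_r$ with probability tending to one. Any choice $\hat\beta$ of such a root satisfies
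\begin{equation}\label{lin}
\sqrt K(\hat\beta-\beta^*)=-L_A\sqrt KG_K(\beta^*)+o_p(1)\to N(0,\Sigma_A)\quad\text{in distribution.}
\end{equation}
\end{lemma}

\begin{proof}
Put $D_K(\beta)=\int_0^1\dot G_K\{\beta^*+u(\beta-\beta^*)\}\,du$, so that
\[
G_K(\beta)=G_K(\beta^*)+D_K(\beta)(\beta-\beta^*).
\]
As an average of values of $\dot G_K$, the matrix $D_K$ tends locally to $D$. Hence $L_K=(A_KD_K)^{-1}A_K$ tends locally to $L_A$. Choose $r$ so that, with probability tending to one, $L_K$ is continuous and $|L_K|\le|L_A|+1$ on $\Nb_r$. On this ball, $A_K(\beta)G_K(\beta)=0$ is equivalent to
\begin{equation}\label{fix}
\beta=\beta^*-L_K(\beta)G_K(\beta^*).
\end{equation}
The right side is within $(|L_A|+1)|G_K(\beta^*)|=O_p(K^{-1/2})$ of $\beta^*$. So any root $\hat\beta$ in $\Nb_r$ is consistent. It follows that $L_K(\hat\beta)\to L_A$ in probability, and \eqref{fix} becomes \eqref{lin}. By the same bound, the right side maps $\Nb_r$ continuously into itself with probability tending to one. Brouwer's fixed point theorem then provides a root.
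\end{proof}

\begin{proof}[\textbf{Proof of Theorem 1}]
Apply Lemma~\ref{key} to the weights $\dot G_K^TC_K^{-1}$, $\hat Z$ and $E$. They tend locally to $Q=D^TC_0^{-1}$, $Z$ and $E$. This gives the existence, consistency and normality of all three estimators.

Since $L_Q=\Sigma_QD^TC_0^{-1}$ and $L_AD=I$, we have
\[
L_AC_0L_Q^T=L_AD\Sigma_Q=\Sigma_Q
\]
for every $A$ with $AD$ nonsingular. The case $A=Q$ shows that the limiting covariance of $\hat\beta_Q$ is indeed $\Sigma_Q$. The general case gives
\begin{equation}\label{gm}
\Sigma_A-\Sigma_Q=(L_A-L_Q)\,C_0\,(L_A-L_Q)^T\ge0,
\end{equation}
which is (c) for $A=Z$ and (d) for $A=E$.

Finally, the middle factor in \eqref{sand} equals $\dot G_K^TC_K^{-1}\dot G_K$. Hence $\hat\Sigma_Q=(\dot G_K^TC_K^{-1}\dot G_K)^{-1}$, which tends locally to $\Sigma_Q$. This completes (b).
\end{proof}

\section*{Appendix B. Proof of Theorem 2}

Put $b_{ij}=a_{ij}\mu_{ij}$. The score \eqref{score} is affine in $F$. Replacing $F$ by $F+h$ adds exactly
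\[
J_K(\beta)h=-\frac1K\sum_{i,j}b_{ij}(\beta)h(T_{ij})
\]
to $G_K(\beta)$. Let $J$ be the mean of the operator $J_K(\beta^*)$. The additional conditions are as follows.
\begin{enumerate}
\item[(C4)] $F(\tau)=1$, $P(T_{11}>\tau)>0$ and $\E e_1^2<\infty$, where
\[
e_i=\sup_{\Nb}\sum_j(1+\mu_{ij}+|\dot\mu_{ij}|+|b_{ij}|+|\dot b_{ij}|).
\]
\item[(C5)] $AJ(F'-F)=0$ for every distribution function $F'$ on $[0,\tau]$.
\end{enumerate}
The derivative of $U^Q(\beta^*)$ in a direction $h$ is $\dot G_K^TC_K^{-1}J_K(\beta^*)h+O_p(1)G_K(\beta^*)$, which tends to $QJh$. So the original (B2) implies (C5) for $A=Q$. Likewise, the original (A5) implies it for $A=Z$. Write $\|\cdot\|$ for the supremum norm and $\bar e=K^{-1}\sum_ie_i$. Note that $\bar e\le\E e_1+1$ with probability tending to one.

We use one standard empirical process fact. Let $\mathcal H$ be the class of functions whose supremum norm and total variation are at most 2. Let $w_{ij}$ be functions of the data in cluster $i$ with $\sum_j|w_{ij}|\le e_i$. Let $\nu_K(h)$ be $K^{-1/2}\sum_{i,j}w_{ij}h(T_{ij})$ minus its mean. Then
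\begin{equation}\label{ep}
\sup_{h\in\mathcal H}|\nu_K(h)|=O_p(1),\qquad
\nu_K(h_K)=o_p(1)\ \text{ if }h_K\in\mathcal H\text{ and }\|h_K\|=o_p(1).
\end{equation}
Indeed, $\mathcal H$ has $L_2$ bracketing entropy $O(1/\varepsilon)$ under any finite measure (van der Vaart, 1998, Example 19.11). By the Cauchy--Schwarz inequality, brackets under the measure $\E\{e_1\sum_j|w_{1j}|I(T_{1j}\in\cdot)\}$ give brackets of no greater size for the cluster sums. These sums therefore form a Donsker class, and \eqref{ep} follows (ibid., Theorem 19.5 and Lemma 19.24).

\begin{proof}[\textbf{Proof of Theorem 2}]
We first bound $h_\beta=\hat F_\beta-F$. Let $\hat\Lambda_\beta(t)=\int_0^td\hat H/\hat R_\beta$ be the Breslow estimator, whose connection with this model was studied by Beyhum et al.\ (2022). All jumps of $\hat F_\beta-\hat\Lambda_\beta$ have the sign of $\hat\lambda_\beta$, so
\[
\|\hat F_\beta-\hat\Lambda_\beta\|=|1-\hat\Lambda_\beta(\tau)|\le\|\hat\Lambda_\beta-F\|.
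\]
Let $H=\E\hat H$ and $R=\E\hat R_{\beta^*}$. Then $R\ge R(\tau)>0$ on $[0,\tau]$, and \eqref{mean} with $\min(c,t)$ in place of $c$ gives $dH=R\,dF$. Thus
\[
\hat\Lambda_\beta(t)-F(t)=\int_0^t\Big(\frac1{\hat R_\beta}-\frac1R\Big)d\hat H+\int_0^t\frac{d(\hat H-H)}{R}.
\]
By \eqref{ep}, $\|\hat H-H\|=O_p(K^{-1/2})$ and $\|\hat R_\beta-R\|\le O_p(K^{-1/2})+\bar e|\beta-\beta^*|$. Use $\hat H(\tau)\le\bar e$ in the first integral, and integrate the second by parts against the bounded monotone function $1/R$. For some constant $c_1$, with probability tending to one, we obtain
\begin{equation}\label{rate}
\|h_\beta\|\le2\|\hat\Lambda_\beta-F\|\le O_p(K^{-1/2})+c_1|\beta-\beta^*|,
\end{equation}
uniformly on a small ball.

The substitution changes $\dot G_K$ by at most $\bar e\|h_\beta\|$, and $C_K$ by at most $\|h_\beta\|K^{-1}\sum_ie_i(e_i+2\sup_{\Nb}|g_i|)$. By \eqref{rate}, their local limits are unchanged. It therefore suffices to prove Lemma~\ref{key} for the equation $A_K(\beta)\{G_K(\beta)+J_K(\beta)h_\beta\}=0$. In place of \eqref{fix} we get
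\begin{equation}\label{fix2}
\beta=\beta^*-L_K(\beta)G_K(\beta^*)-\{A_K(\beta)D_K(\beta)\}^{-1}\Delta_K(\beta),
\end{equation}
where $\Delta_K(\beta)=A_K(\beta)J_K(\beta)h_\beta$. Since $AJh_\beta=0$ by (C5),
\begin{equation}\label{rem}
|\Delta_K(\beta)|\le\bar e\,\{|A_K(\beta)-A|+|A|\,|\beta-\beta^*|\}\,\|h_\beta\|+|A|\,|\{J_K(\beta^*)-J\}h_\beta|.
\end{equation}
The factor in braces multiplying $\|h_\beta\|$ tends locally to zero, and the last term is uniformly $O_p(K^{-1/2})$ by \eqref{ep}. So, on a small enough ball and with probability tending to one, the right side of \eqref{fix2} is uniformly within $\frac12|\beta-\beta^*|+O_p(K^{-1/2})$ of $\beta^*$. Brouwer's theorem again provides a root, and any root $\hat\beta$ in the ball satisfies $\hat\beta-\beta^*=O_p(K^{-1/2})$. Now \eqref{rate}, \eqref{rem} and the second part of \eqref{ep} give $\Delta_K(\hat\beta)=o_p(K^{-1/2})$. Hence \eqref{lin} holds, and the proof of Theorem 1 applies unchanged.
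\end{proof}

\section*{Appendix C. Proof of Proposition 1}

We use the almost everywhere convolution theorem (van der Vaart, 1998, Theorem 8.9) in the following form. Suppose that a parametric model is differentiable in quadratic mean with nonsingular information $\mathcal I$. If $\sqrt K(\hat\beta-\beta^*)\to N\{0,\Sigma(\theta)\}$ under every $\theta$, then $\Sigma(\theta)\ge(\mathcal I^{-1})_{\beta\beta}$ for Lebesgue almost every $\theta$.

\begin{proof}[\textbf{Proof of Proposition 1}]
Conditions (C1) and (C4) are immediate, since the covariates are bounded and cured members have $T_{ij}=2$. Given $X_i$, the two residuals $\delta_{ij}-\mu_{ij}F(T_{ij})$ are independent, centered and nondegenerate. If $v^TC_0v=0$ with $v=(v_1^T,v_2^T)^T$, the coefficient of the second residual in $v^Tg_i$ must vanish. That is,
\[
\mu_{i2}^{1/2}v_1^TX_{i2}=-\mu_{i1}^{1/2}v_2^TX_{i1}\quad\text{almost surely.}
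\]
The two sides are independent, hence constant. As $\beta_1\ne0$, this forces $v=0$. So $C_0$ is positive definite.

Each member has likelihood $(\mu\gamma T^{\gamma-1})^\delta\exp\{-\mu F(T)\}$. This is positive and smooth in $\theta$ with continuous information, so the model is differentiable in quadratic mean (ibid., Lemma 7.6). The score for $\beta$ is the first block of $g_i$. The top block of $-D$ is therefore $\mathcal I_{\beta\beta}=\E\sum_j\mu_{1j}F(T_{1j})X_{1j}X_{1j}^T$, which is positive definite. This proves (C2), and Theorem~\ref{main}(d) with $E=(I,0)$ gives $\Sigma_Q\le\mathcal I_{\beta\beta}^{-1}$.

The score for $\beta$ is bounded and the score for $\gamma$ is not, so $\mathcal I$ is nonsingular. Moreover,
\[
\mathcal I_{\beta_0\gamma}=\E\sum_j\delta_{1j}\mu_{1j}T_{1j}^\gamma\log T_{1j}<0.
\]
Hence $(\mathcal I^{-1})_{\beta\beta}=(\mathcal I_{\beta\beta}-\mathcal I_{\beta\gamma}\mathcal I_{\gamma\gamma}^{-1}\mathcal I_{\gamma\beta})^{-1}$ dominates $\mathcal I_{\beta\beta}^{-1}$ and differs from it. The inequality $\Sigma_Q\ge(\mathcal I^{-1})_{\beta\beta}$ thus fails for every $\theta$, and the convolution theorem rules out the stated limit.
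\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. \emph{Ann. Math. Statist.} 29, 813--828.
\item Aitken, A. C. (1935). On least squares and linear combination of observations. \emph{Proc. Roy. Soc. Edinburgh} 55, 42--48.
\item Beyhum, J., El Ghouch, A., Portier, F. and Van Keilegom, I. (2022). On an extension of the promotion time cure model. \emph{Ann. Statist.} 50, 537--559.
\item Hansen, B. E. and Lee, S. (2021). Inference for iterated GMM under misspecification. \emph{Econometrica} 89, 1419--1447.
\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.
\item Jacod, J. and S{\o}rensen, M. (2018). A review of asymptotic theory of estimating functions. \emph{Stat. Inference Stoch. Process.} 21, 415--434.
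\item Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.
\item Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4, 2111--2245.
\item Niu, Y. and Peng, Y. (2015). A new estimating equation approach for marginal hazard ratio estimation. \emph{Comput. Statist. Data Anal.} 87, 46--56.
\item Pepe, M. S. and Anderson, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. \emph{Comm. Statist. Simulation Comput.} 23, 939--951.
\item Pilla, R. S. and Loader, C. (2005). On large-sample estimation and testing via quadratic inference functions for correlated data. arXiv:math/0505360.
\item Portier, F., El Ghouch, A. and Van Keilegom, I. (2017). Efficiency and bootstrap in the promotion time cure model. \emph{Bernoulli} 23, 3437--3468.
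\item Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. \emph{Biometrika} 87, 823--836.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Xiao, F., Peng, Y., Bandyopadhyay, D. and Niu, Y. (2025). Semiparametric marginal promotion time cure model for clustered survival data. arXiv:2505.09247.
\item Xue, L., Wang, L. and Qu, A. (2010). Incorporating correlation for multivariate failure time data when cluster size is large. \emph{Biometrics} 66, 393--404.
\item Yuan, K.-H. and Jennrich, R. I. (1998). Asymptotics of estimating equations under natural conditions. \emph{J. Multivariate Anal.} 65, 245--260.
\end{list}

\end{document}
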